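# Limits of Closed-Form Scheduling for Remote Inference with Time-Variable Packet Length and Two-Way Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote inference, a scheduler chooses the freshness, length and transmission time of packets drawn from a buffer of $B$ samples. For Markovian two-way delay, Arı, Shisher, Sun and Uysal solved the constant-length problem in closed form, up to one scalar unknown. They reduced the variable-length problem to a simplified Bellman equation. We ask how much further that equation can be simplified, allowing any system of formulas built from arithmetic, minima, maxima and comparisons. Let the forward delay equal the packet length, and let a fair coin set the feedback delay to $1$ or $B+1$. A polynomial-size system with $B+1$ unknowns then gives the exact minimum inference error. We prove that $\Omega(B/\log^2 B)$ unknowns are necessary at polynomial size, even for errors that are monotone in age and length. With one unknown, the size must be $2^{\Omega(\sqrt B)}$, whereas $B^{O(\log B)}$ suffices if the coin is removed. The same lower bound holds for rules that select an optimal packet length. On a similar network, scalar Gaussian autoregressive sources need $\Omega(\sqrt B/\log^2B)$ unknowns at polynomial size. These bounds use no complexity-theoretic assumption.

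## I. Introduction

A remote predictor benefits from long packets because they contain more samples. It also suffers from them because they arrive later. Arı, Shisher, Sun and Uysal [1] studied this trade-off over networks whose forward and feedback delays follow a Markov chain.

Their two theorems differ in kind. For a time-invariant packet length, every decision is given by an explicit expression in one threshold, which is the root of a scalar equation [1, Theorem 1]. For a time-variable length, only the waiting time is explicit. The length comes from a Bellman equation with one unknown for each combination of age, previous length and delay state [1, Theorem 2].

One might hope that a better analysis would eliminate these unknowns too, perhaps through an index for the packet length. We show that this is impossible, and we determine almost exactly how many unknowns must remain. Our contributions are as follows.

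- We reduce the variable-length problem with $N$ delay states to $BN+1$ unknowns, and to $B+1$ for i.i.d. states. For nonrandom delays, one unknown and a quasi-polynomial formula suffice (Theorem 1). Here delays are bounded and the error saturates at a finite age.
- We show that one fair coin in the feedback delay lets the problem encode every finite Markov decision process (MDP) driven by fair coins. The error function can be monotone in both arguments. Alternatively, it can come from a scalar Gaussian source (Theorem 2).
- We prove that a system of size at most $s$, where $s\ge B$, with $k$ unknowns can give the exact optimum for all monotone error functions only if $k\log^2s=\Omega(B)$. For Gaussian autoregressive (AR) sources, the bound is $\Omega(\sqrt B)$ (Theorem 3).
- We prove the $\Omega(B)$ bound also for rules that select an optimal packet length, even if the optimal threshold is supplied for free (Theorem 4).

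The lower bounds are worst-case statements about exact optimality, in the formula model of Section II-B. They use feedback delays of order $B$.

### A. Related Work

Threshold rules for waiting between updates appear in [2]. Selection from a buffer under non-monotone inference error is developed in [3]. Time-invariant and time-variable lengths were studied in [4] for i.i.d. delay and immediate feedback, and [1] added Markovian two-way delay. Variable packet lengths for control are treated as a semi-Markov decision problem in [5]. Conditions under which a constant blocklength is age-optimal are given in [6]. We know of no earlier lower bound on the form of the solution to the problem in [1], [4].

Our tools have a longer history. Papadimitriou and Tsitsiklis [7] proved that general MDPs are P-complete. Counting connected components to obtain algebraic lower bounds is the method of Ben-Or [8]. Mulmuley [9] derived lower bounds from the breakpoints of parametric optimization problems, and Hrubeš and Yehudayoff [10] relate such counts to formula size. Our counting lemma combines these ideas with parallel evaluation of formulas in the spirit of Brent [11]. Our oscillating MDP resembles the example of Melekopoglou and Condon [12], and it uses the relation between the tent map and squaring that Yarotsky [13] exploited.

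Hardness of general MDPs does not by itself apply to scheduling. A scheduler cannot affect the delay state, has no forbidden actions, and pays costs that are partial sums of a single error function. The embeddings of Section IV overcome these restrictions.

## II. System Model

### A. Network and Inference Error

We use the model of [1]. Packet $i$ is submitted in slot $S_i$ and contains the samples $(V_{S_i-b_i},\ldots,V_{S_i-b_i-l_i+1})$. Its length $l_i\ge1$ and buffer position $b_i\ge0$ satisfy $b_i+l_i\le B$. It arrives at $D_i=S_i+T_i(l_i)$, and its acknowledgment (ACK) returns $F_i$ slots later. The scheduler then waits $\tau_{i+1}\ge0$ slots before the next submission.

The delay state $C_i$ is an ergodic Markov chain on $N$ states, with one transition per packet. Given $C_i$ and $l_i$, the delays of packet $i$ are independent of the past. The ACK reports $C_i$. Policies are causal and do not use the sample values.

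For $D_i\le t<D_{i+1}$, the age is $\Delta(t)=t-S_i+b_i$ and the receiver holds a packet of length $d(t)=l_i$. Let $\varepsilon(\delta,l)$ be the error in inferring the target $Y_t$ from a packet of age $\delta$ and length $l$. The problem is

$$
\varepsilon_{\rm opt}=\inf_\pi\limsup_{n\to\infty}\frac1n\,\mathbb E_\pi\sum_{t<n}\varepsilon(\Delta(t),d(t)). \tag{1}
$$

All delays lie in $\{1,\ldots,M\}$. Except for AR sources, we assume that $0\le\varepsilon\le1$ and that $\varepsilon(\delta,l)=1$ for $\delta\ge M$. We call $\varepsilon$ *monotone* if it is non-decreasing in $\delta$ and non-increasing in $l$.

In the *coin network* $\mathcal N(f_0,f_1)$, the states $C_i\in\{0,1\}$ are independent fair coins, $T_i(l)=l$, and $F_i=f_{C_i}$.

### B. Structure of a Solution

Fix $B$, $M$ and the network. A *formula* is a binary tree. Each leaf is a real constant, an input $\varepsilon(\delta,l)$ with $\delta\le M$, or one of the unknowns $z_1,\ldots,z_k$. Each internal node applies one of

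$$
+,\quad -,\quad \times,\quad \div,\quad \min,\quad \max,\quad (x,y)\mapsto\mathbf 1[x\le y].
$$

A *system* is a list of equations, each setting a formula to zero. Its *size* is the total number of leaves. A point at which a division by zero occurs is not a solution.

A system *computes* a quantity on a class of error functions if, for every member of the class, that quantity is the largest value of $z_1$ over all solutions.

This definition covers scalar root equations, Bellman equations and linear programs. The system may depend arbitrarily on $B$, $M$ and the network. An intermediate quantity must be written out at each use or counted as an unknown.

## III. Time-Variable Packet Length Selection: Upper Bounds

### A. Per-Packet Formulation

Suppose a packet has forward delay $T$ and is held by the receiver for $H$ slots. Its cost relative to a level $\beta$ is

$$
K_\beta(l,b,T,H)=\sum_{\delta=b+T}^{b+T+H-1}\big(\varepsilon(\delta,l)-\beta\big).
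$$

For a function $g$ of the length and the previous delay state, define

$$
(\mathcal T_\beta g)(l,c)=\min_{b}\mathbb E\Big[\min_{\tau\le M,\;l'}\Big\{\mathbb E'K_\beta\big(l,b,T_i(l),F_i+\tau+T_{i+1}(l')\big)+g(l',C_i)\Big\}\,\Big|\,C_{i-1}=c\Big], \tag{2}
$$

where $\mathbb E'$ averages over $T_{i+1}(l')$ given $C_i$.

This is the Bellman operator of a finite communicating MDP. Its optimal average cost per packet, $r(\beta)$, is therefore independent of the initial state. Moreover, $r(\beta)$ is the unique constant $r$ for which $\mathcal T_\beta g=g+r$ has a solution [14, Chs. 8–9].

**Lemma 1.** *The function $r$ is strictly decreasing and $3M$-Lipschitz. Its root is $\varepsilon_{\rm opt}$.*

The proof is in Appendix A.

### B. Systems That Compute the Optimum

**Theorem 1.** *Below, "polynomial" means polynomial in $B$, $N$ and $M$.*

1. *The optimum over time-invariant lengths is computed by a polynomial-size system with one unknown.*
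2. *The value $\varepsilon_{\rm opt}$ is computed by a polynomial-size system with $BN+1$ unknowns. For i.i.d. delay states, $B+1$ unknowns suffice.*
3. *If $N=1$ and the delays are nonrandom, one unknown and size $B^{O(\log B)}M^{O(1)}$ suffice.*
4. *On a coin network, one unknown and size $2^{O(B\log B)}M^{O(1)}$ suffice.*

*Proof Sketch.* Part 2 is the system $g=\mathcal T_\beta g$. In the other cases, $r(\beta)$ can be written out explicitly. Appendix A gives the details. ∎

Part 1 restates [1, Theorem 1] in our terms. Part 2 is a short step from [1, Theorem 2], where the inner minimization already depends only on the new length and the delay state. The rest of the paper shows that little more can be gained.

## IV. Time-Variable Packet Length Selection: Embedding an MDP

### A. Coin MDPs

A *coin MDP* has $m\ge2$ nodes and a cost table $q$. At node $i$, a fair coin $c$ is tossed. The controller sees it, selects any next node $j$, and pays $q(i,c,j)$. Large costs can be used to forbid moves.

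The optimal average cost $\rho(q)$ is the unique constant for which

$$
\rho(q)+h(i)=\frac12\sum_{c=0}^1\min_j\{q(i,c,j)+h(j)\} \tag{3}
$$

has a solution $h$. By scaling, we assume $|q|\le1/4$.

### B. Two Embeddings

**Theorem 2.** *In each setting below, there are constants $\beta_0$ and $\gamma>0$, depending only on $m$, and an affine map $q\mapsto\varepsilon_q$ such that*

$$
r(\beta_0)=\gamma\,\rho(q). \tag{4}
$$

*In particular, $\varepsilon_{\rm opt}-\beta_0$ has the sign of $\rho(q)$.*

1. *Monotone error. Here $B=2m$, $M=3B+1$, $\beta_0=1/2$, and the network is $\mathcal N(1,B+1)$. The function $\varepsilon_q$ is monotone. It is the minimum mean-squared error (MMSE) function of a stationary finite-alphabet source and target.*
2. *Scalar Gaussian source. Here $B=10m^2$, $M=28B/5$, and the network is $\mathcal N(4B/5,12B/5)$. The function $\varepsilon_q$ is the MMSE function for i.i.d. standard Gaussian $V_t$ and*
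$$
Y_t=\sum_{j=1}^{M-1}\sqrt{w_j(q)}\,V_{t-j}.
$$
*The weights are nonnegative, affine in $q$, and sum to one. Every weight that depends on $q$ is positive at $q=0$.*

*Proof Sketch.* Packet lengths represent nodes. The age at which a packet is replaced depends on its length, the coin and the next length. We store $q$ in the cumulative error at these ages.

This signed table need not be a valid error function. We therefore add a larger background that restores monotonicity, or nonnegativity of the weights. Along the intended moves, the background contributes only telescoping and zero-mean terms. No other move is better. Full proofs are in Appendices B and C. ∎

**Corollary 1.** *For monotone rational error tables on $\mathcal N(1,B+1)$, deciding whether $\varepsilon_{\rm opt}\le1/2$ is P-hard.*

*Proof.* Following [7], take one node for each gate or input of a monotone Boolean circuit of fan-in two. An OR gate may move to either child at no cost. An AND gate may move at no cost to the child selected by the coin. A true input may move at no cost to the output gate. Every other move costs $1/4$.

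If the output is true, the controller can remain on true nodes, so $\rho=0$. If it is false, then from any node a cost is paid within $2m$ steps with probability at least $2^{-m}$, so $\rho>0$. The table (7) in Appendix B is computable in logarithmic space. ∎

## V. Time-Variable Packet Length Selection: Lower Bounds

### A. The Optimal Inference Error

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $m$. Consider a system with $k\ge1$ unknowns and size at most $s$, where $s\ge B$.*

1. *Take $B$, $M$ and the network from Theorem 2(1). If the system computes $\varepsilon_{\rm opt}$ for all monotone error functions, then*
$$
k\log^2s\ge c_0B.
$$
2. *Take $B$, $M$ and the network from Theorem 2(2). Suppose the system computes $\varepsilon_{\rm opt}$ for all stable scalar Gaussian AR processes of order less than $M$, with unit innovation variance, $V_t=Y_t$ and quadratic loss. Then*
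$$
k\log^2s\ge c_0\sqrt B,
$$
*even if the AR coefficients are available as additional inputs.*

*Proof Sketch.*

**Step 1:** We construct a one-parameter family of coin MDPs whose value changes sign $2^{\Omega(m)}$ times.

**Step 2:** By Theorem 2, $\varepsilon_{\rm opt}$ crosses a fixed level equally often along a low-degree curve of inputs.

**Step 3:** Along such a curve, the solution set of the system has at most $2^{O(k\log^2s)}$ connected components.

The full proof is in Appendix D. ∎

Thus, on $\mathcal N(1,B+1)$ with $B$ even, the least number of unknowns in a polynomial-size system lies between $\Omega(B/\log^2B)$ and $B+1$. A system with a single threshold, as in [1, Theorem 1], has size $2^{\Omega(\sqrt B)}$. By Theorem 1, this growth requires both the variable length and the random feedback delay.

### B. The Optimal Packet Length

A rule might conceivably find the best action without computing the value. As in [1], a *stationary policy* maps the age, length and delay state $(\delta,d,c)$ at an ACK to the next waiting time, length and buffer position.

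**Theorem 4.** *In the setting of Theorem 3(1), there is a state $(\delta,d,c)$ with the following property. Let a system receive $\varepsilon_{\rm opt}$ as an additional input. Suppose that for every monotone error function it has a solution, and that in every solution $z_1$ is the length selected in this state by some optimal stationary policy. Then $k\log^2s\ge c_0B$.*

The proof is in Appendix E.

In particular, consider a rule that gives each length an index and selects the smallest index, breaking ties in a fixed order. Suppose each index is a formula in the error table and $\varepsilon_{\rm opt}$. Comparisons implement the selection with polynomial overhead. If the rule is always optimal, some index must therefore have size $2^{\Omega(\sqrt B)}$.

## VI. Conclusion

The difference between the two theorems of [1] is inherent in the problem. A constant packet length needs one unknown. At polynomial size, a variable length needs almost one unknown per available length, even with monotone error and memoryless delay.

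The bounds do not exclude polynomial-time algorithms, since (2) can be solved by linear programming. They also do not exclude simple approximations, since the oscillations in our examples are exponentially small. The factor $\log^2B$, the exact size needed with one unknown, and the correct exponent for AR sources remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Every holding time in (2) lies between $2$ and $3M$. This gives strict monotonicity and the Lipschitz bound. Since $r(0)\ge0\ge r(1)$, there is a root $\beta\in[0,1]$. Choose $g$ with $\mathcal T_\beta g=g$.

Take any policy. Let $K_i$ be the cost of packet $i$ with its following wait replaced by $\min(\tau_{i+1},M)$. The slots removed have error $1\ge\beta$, so

$$
\sum_{t<n}\big(\varepsilon(\Delta(t),d(t))-\beta\big)\ge\sum_{i\ge2:\,S_i<n}K_i-O(1). \tag{5}
$$

Let $\mathcal H_i$ be the history at the submission of packet $i$. By (2),

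$$
\mathbb E\big[K_i+g(l_{i+1},C_i)-g(l_i,C_{i-1})\mid\mathcal H_i\big]\ge0. \tag{6}
$$

The event $\{S_i<n\}$ is determined by $\mathcal H_i$ and occurs for at most $n$ indices. Multiply (6) by its indicator and sum. The $g$ terms telescope, so the right side of (5) has expectation at least $-O(1)$. Hence $\varepsilon_{\rm opt}\ge\beta$.

Now use the minimizers in (2). The inner minimizer depends only on $l$, $C_i$ and the age at the ACK, so this policy is admissible. It gives equality in (6), and equality up to $O(1)$ in (5). Hence $\varepsilon_{\rm opt}=\beta$. ∎

**Theorem 1.** The right side of (2) is a formula of polynomial size. In every case we take $z_1=\beta$.

1. Force $l'=l$. Then $g$ comes out of both minima, and the cost per packet $r_l(\beta)$ is the stationary average over $c$ of (2) with $g=0$. The proof of Lemma 1 applies to each $r_l$. Use the equation $\min_l r_l(\beta)=0$.

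2. The system $g=\mathcal T_\beta g$ is solvable exactly when $r(\beta)=0$. For i.i.d. states, (2) does not depend on $c$, so neither does $g$.

3. Here $r(\beta)$ is the minimum cycle mean of the matrix
$$
A(l,l')=\min_{b,\tau}K_\beta\big(l,b,T(l),F+\tau+T(l')\big).
$$
Thus $r(\beta)=\min_{n\le B}\min_l A^{(n)}(l,l)/n$, where $A^{(n)}$ is the $n$-th min-plus power. Splitting each walk at its midpoint writes an entry of $A^{(n)}$ using at most $(2B)^{\lceil\log_2B\rceil}$ entries of $A$.

4. There are $B^{2B}$ maps from the current length and coin to the next length. For each map and each of its recurrent classes, average the cost under the stationary distribution, minimizing $b$ and $\tau$ within each term. The minimum of these formulas is $r(\beta)$. ∎

## Appendix B: Proof of Theorem 2(1)

**Step 1: The error function.** Let lengths $i$ and $m+i$ both represent node $i$, and write $\nu(l)$ for the node represented by $l$. Put

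$$
\Phi(u)=\frac{u(u+1)}2,\qquad R(l)=\frac m2+\Phi(l)+B\min(l,m).
$$

For $c\in\{0,1\}$ and $1\le l'\le B$, set $\psi_l(cB+l')=q(\nu(l),c,\nu(l'))$. Set $\psi_l=0$ outside $\{1,\ldots,2B\}$. Define $\varepsilon_q=\frac12+\frac{e}{4B^2}$, where

$$
e(\delta,l)=
\begin{cases}
-R(l), & \delta\le l,\\
\delta-l+\psi_l(\delta-l)-\psi_l(\delta-l-1), & l<\delta\le3B,\\
2B^2, & \delta>3B.
\end{cases} \tag{7}
$$

The function $R$ is positive, increasing, and at most $2B^2$. The middle expression is within $1/2$ of $\delta-l$. Hence $\varepsilon_q$ is monotone and takes values in $[0,1]$.

**Step 2: The value.** Take $\beta=1/2$ and measure costs in units of $1/(4B^2)$. A positive wait adds positive terms to the cost. A positive buffer position weakly increases every term and strictly increases the first. So the minima in (2) require $b=\tau=0$.

The packet is then held at ages $l,\ldots,l+cB+l'$, and its cost is

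$$
-R(l)+\Phi(cB+l')+q(\nu(l),c,\nu(l')).
$$

Let $h$ solve (3), and put $g(l)=-R(l)+h(\nu(l))$. Then

$$
(\mathcal T_{1/2}g)(l)=-R(l)+\frac12\sum_c\min_{l'}\big\{\chi_c(l')+q(\nu(l),c,\nu(l'))+h(\nu(l'))\big\}, \tag{8}
$$

where $\chi_c(l')=\Phi(cB+l')-R(l')$. Using $\Phi(cB+l')=\Phi(cB)+\Phi(l')+cBl'$, we find

$$
\chi_0(l')=-\Big(2m^2+\frac m2\Big)+B(m-l')^+,\qquad
\chi_1(l')=2m^2+\frac m2+B(l'-m)^+.
$$

For each coin, every node has a representative that minimizes $\chi_c$. The two minimum values sum to zero. By (3), the right side of (8) is therefore $g(l)+\rho(q)$. This proves (4) with $\gamma=1/(4B^2)$.

**Step 3: A source.** Decomposing the monotone table into level sets gives a finite convex combination

$$
\varepsilon_q(\delta,l)=\sum_a\alpha_a\mathbf 1[\delta>n_a(l)],
$$

with each $n_a$ non-decreasing. Let the $Y^a_t$ be independent fair signs, and let $Y_t=(\sqrt{\alpha_a}\,Y^a_t)_a$.

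For each $a$, $l$ and $t$, take an independent uniform key $Z_t^{a,l}\in\{\pm1\}^{n_a(l)}$. Let $V_t$ contain all keys $Z_t^{a,l}$ and all coordinatewise products

$$
Z^{a,l}_{t-l+1}\odot\big(Y^a_{t+1},\ldots,Y^a_{t+n_a(l)}\big).
$$

The packet $(V_t,\ldots,V_{t-d+1})$ reveals $Y^a_{t+1},\ldots,Y^a_{t+n_a(d)}$. Any masked block whose key is also in the packet has $l\le d$, so it ends by time $t+n_a(d)$. The other blocks are masked by independent keys that the packet does not contain. Thus the MMSE of $Y^a_{t+\delta}$ is $\mathbf 1[\delta>n_a(d)]$, as required. ∎

## Appendix C: Proof of Theorem 2(2)

Put $J=2m^2$ and $L=4J$. Then $B=L+J$, $M=7L$ and $f_c=(1+2c)L$.

Identify the nodes with the set $X$ of the $m$ smallest nonnegative integers whose base-4 digits are all $0$ or $1$. Then $X\subset[0,J]$, and $(x,x')\mapsto2x+x'$ is injective on $X^2$. Length $L+x$ will represent node $x$.

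We work with unnormalized weights and divide by their sum at the end. The MMSE is

$$
\varepsilon(\delta,l)=\sum_jw_j-\sum_{j=\delta}^{\delta+l-1}w_j.
$$

Define the *gain* of a packet as the second sum, accumulated over the ages at which the packet is held. Set $\beta_0=\sum_jw_j-\lambda$, with $\lambda$ chosen below. The cost of a move $(l,b,c,\tau,l')$ is then

$$
K=\lambda(f_c+\tau+l')-\text{gain}.
$$

Call a move *basic* if $b=\tau=0$, $l=L+x$ and $l'=L+x'$, with $x,x'\in[0,J]$. Let $\Omega(y)=\sum_jw_j(y-1-j)^+$, so that $w_j=\Omega(j+2)-2\Omega(j+1)+\Omega(j)$. Summing twice shows that the gain of a basic move is

$$
\Omega\big((4+2c)L+2x+x'\big)-\Omega\big((3+2c)L+x+x'\big)-\Omega(2L+2x)+\Omega(L+x). \tag{9}
$$

The gain is linear in $w$. We build $w$ as a sum of three parts.

**Step 1: Storing the MDP.** Define

- $\omega((4+2c)L+2x+x')=-q(x,c,x')$ for $x,x'\in X$ and $c\in\{0,1\}$;
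- $\omega(L+x)=-4$ for $x\in[0,J]\setminus X$;
- $\omega=0$ elsewhere.

The first part of $w_j$ is $\omega(j+2)-2\omega(j+1)+\omega(j)$. These terms sum to zero and have absolute value at most $16$. Their contribution to (9) is

$$
\omega\big((4+2c)L+2x+x'\big)-4\cdot\mathbf 1[x\notin X].
$$

**Step 2: Making the weights nonnegative.** For $n=1,\ldots,6$, add weight $16\kappa_n$ at every lag in $[nL-2,(n+1)L-3]$, where

$$
(\kappa_1,\ldots,\kappa_6)=(3,1,2,1,2,1).
$$

These blocks cover the support of the first part, so the sum of the two parts is nonnegative.

For this second part, $\Omega(nL+y)/16$ is a quadratic in $y\in[0,3J]$ with leading coefficient $\kappa_n/2$. The quadratic terms in (9), divided by $16$, are

$$
\tfrac12(2x+x')^2-(x+x')^2-2x^2+\tfrac32x^2=\tfrac12x^2-\tfrac12x'^2.
$$

The coefficient of the linear term in $x'$ is the same for both coins, because blocks $5,6$ are a translate of blocks $3,4$. The contribution to (9) therefore has the form

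$$
U(x)-U(x')+A_c(x),
$$

where $U$ is quadratic and $A_0,A_1$ are affine. None of these functions depends on $q$.

**Step 3: Cancelling the affine terms.** Let $\bar A=(A_0+A_1)/2$. Choose $a_1,a_2$ so that

$$
a_1(L-x)+a_2(L+x)=-\bar A(x)\quad\text{for all }x.
$$

Add weight $\lambda+a_1$ at lag $2L-1$ and weight $2\lambda+a_2$ at lag $2B$. Both are positive for large $\lambda$.

Let $n_1,n_2$ be the numbers of slots in which a packet gains from these two lags. We always have $n_1,n_2\le l$. Since the first age is $l+b$, we also have $n_1\le2L-l-b$. A basic move covers all ages from $l$ to $3L-1$, so it has $n_1=L-x$ and $n_2=L+x$.

**Step 4: Excluding the other moves.** Write $x=l-L$, and define

$$
\begin{aligned}
u(l)&=\lambda\big(\mathbf 1[l<L]-l\big)+\mathbf 1[l\ge L]\big(2\cdot\mathbf 1[x\notin X]-U(x)\big),\\
v_c(l)&=\lambda(f_c-2L)+\mathbf 1[l\ge L]\big(\bar A(x)-A_c(x)\big).
\end{aligned}
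$$

Replace $K$ by $\tilde K=K+u(l')-u(l)-v_c(l)$. This preserves the average cost per packet, because the $u$ terms telescope and $v_0+v_1=0$.

The quantity $\tilde K$ is affine in $\lambda$, with coefficient

$$
2L+l-n_1-2n_2+\tau+\mathbf 1[l'<L]-\mathbf 1[l<L].
$$

If $l<L$, this is at least $2L-2l-1\ge1$. If $l\ge L$, it is at least $b+\tau+\mathbf 1[l'<L]$. So it is at least $1$ for every non-basic move. The remaining terms are bounded uniformly over moves and over $|q|\le1/4$. We can thus fix $\lambda$, depending only on $m$, so that $\tilde K\ge1$ for all non-basic moves.

For a basic move, the coefficient of $\lambda$ is zero, and Steps 1–3 give

$$
\tilde K=-\omega\big((4+2c)L+2x+x'\big)+2\cdot\mathbf 1[x\notin X]+2\cdot\mathbf 1[x'\notin X].
$$

Hence $\tilde K=q(x,c,x')$ for basic moves between lengths in $L+X$, and $\tilde K\ge1$ for every other move.

**Step 5: The value.** Take a solution of (3) with $\min h=0$. Each minimum in (3) is then at most $1/4$, and so is $\rho(q)$. Put $g(L+x)=h(x)$ for $x\in X$, and $g=0$ at all other lengths.

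On $L+X$, the Bellman operator for $\tilde K$ maps $g$ to $g+\rho(q)$, and its minimizers stay in $L+X$. At the other lengths, its value is at least $1\ge g+\rho(q)$. The optimal average cost is therefore $\rho(q)$.

Finally, $\sum_jw_j$ does not depend on $q$, so normalization preserves affinity and gives (4). The weights that depend on $q$ lie in blocks $4$ and $6$. Before normalization, they equal $16$ at $q=0$. ∎

## Appendix D: Proof of Theorem 3

For $\theta\in[-1,1]$, let $y_0=\theta$ and $y_{j+1}=1-2|y_j|$. The *$j$-th grid* consists of the $2^j+1$ equally spaced points of $[-1,1]$, including the endpoints. By induction, $y_j$ takes the values $-1,+1,-1,\ldots$ along this grid.

**Lemma 2.** *Let $n\ge2$, $m\ge2n+2$ and $\sigma\in\{0,1\}$. There are coin MDPs $q_\theta$ on $m$ nodes, with $|q_\theta|\le1/4$ and entries that are polynomials of degree at most two in $\theta$, such that*

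$$
\rho(q_\theta)=\frac{(1+y_n)^2-\sigma}{32(n+1)4^n}.
$$

*Proof.* Use nodes $(j,\pm)$ for $0\le j\le n$. The allowed moves are as follows.

- From $(j+1,+)$, move to either $(j,+)$ or $(j,-)$, at cost $0$.
- From $(j+1,-)$, move to $(j,+)$ on coin $0$ and to $(j,-)$ on coin $1$, at cost $-4^{-j}$.
- From $(0,\pm)$, move to $(n,+)$, at cost $(1\pm\theta)^2-\sigma4^{-n}$.

All other moves cost $8$. Any surplus node has the same outgoing costs as $(n,-)$, and is given the same value of $h$.

The numbers $v_j^\pm=4^{-j}(1\pm y_j)^2$ satisfy

$$
v_{j+1}^+=\min(v_j^+,v_j^-),\qquad v_{j+1}^-=\tfrac12(v_j^++v_j^-)-4^{-j}.
$$

Hence $\rho=(v_n^+-\sigma4^{-n})/(n+1)$ and $h(j,\pm)=v_j^\pm-j\rho$ solve (3) over the allowed moves.

We have $0\le v_j^\pm\le4$, $v_n^+\le1/4$ and $|j\rho|\le1/4$. So the expression minimized in (3) is below $5$ for allowed moves and above $7$ for the others. Thus (3) holds over all moves. Divide all costs by $32$. ∎

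**Lemma 3.** *Consider a system of size at most $s$, where $s\ge2$. Suppose each leaf is a ratio of polynomials of degree at most $d$ in $(\theta,z)\in[-1,1]\times\mathbb R^k$, with nonvanishing denominator, where $d\ge2$. Its solution set has at most $(sd)^{O((k+1)\log s)}$ connected components.*

*Proof.* We use the following standard bound [15]. Given $P\ge2$ real polynomials of degree at most $E\ge2$ in $v$ variables, the realizations of all their sign conditions have $(PE)^{O(v)}$ connected components in total.

Give each leaf rank $0$. Give an internal node the larger rank of its children if their ranks differ, and their common rank plus one otherwise. A node of rank $j$ has at least $2^j$ leaves below it, so all ranks are at most $\log_2s$. The nodes of any one positive rank form disjoint paths.

We partition the domain in rounds. Initially, split it by the signs of $\theta\pm1$ and of all leaf numerators and denominators. After round $j$, we require that on each retained cell, every node of rank at most $j$ equals a fixed rational function of constant sign. Its degree must be at most $d$ times the number of leaves below the node. Fractions are never reduced.

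Consider one cell at the start of round $j$. Each node of rank $j$ has a child of lower rank, whose function $g$ is fixed on the cell. Going up each path, form a list of candidate functions for every node. Let $\mathcal L$ be the list of its other child, which is a singleton at the bottom of the path. The new list is

- $\{f\circ g:f\in\mathcal L\}$ for an arithmetic operation $\circ$, with the operands in the proper order;
- $\mathcal L\cup\{g\}$ for a minimum or maximum;
- $\{0,1\}$ for a comparison.

A list grows by at most one element at each node, so it has at most $s$ elements. All candidates obey the degree bound.

Split the cell by the signs of the numerators and denominators of all candidates and all differences $f-g$ above. This uses $O(s^2)$ polynomials of degree at most $sd$, and so produces $(sd)^{O(k+1)}$ subcells. On each subcell, the signs determine every minimum, maximum and comparison of rank $j$, successively from the bottom of each path. They also determine whether a division by zero occurs, in which case we discard the subcell. The requirement now holds for round $j$.

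After the last round, there are $(sd)^{O((k+1)\log s)}$ cells, and the solution set is a union of cells. Each cell is one sign condition on $O(s^2\log s)$ polynomials of degree at most $sd$. It therefore has $(sd)^{O(k+1)}$ components. ∎

**Part 1.** Take $n=\lfloor m/2\rfloor-1$ and $\sigma=1$. Substitute the table $\varepsilon_{q_\theta}$ of Theorem 2(1) into the system. Every input becomes a polynomial of degree at most two in $\theta$. Add the equation $\min(z_1-\beta_0,0)=0$.

The projection of the solution set onto the $\theta$-axis is $\{\theta:\varepsilon_{\rm opt}\ge\beta_0\}$. By Lemma 2 and Theorem 2, this set alternately excludes and includes the points of the $n$-th grid. It thus has at least $2^{n-1}$ components. Projection cannot increase the number of components, so Lemma 3 gives $n-1=O(k\log^2s)$. Since $B=2m$, part 1 follows.

**Part 2.** Use the same $n$ and $q_\theta$. For small $\zeta>0$, write the weights of Theorem 2(2) as

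$$
w_j(\zeta q_\theta)=w_j^0+\zeta w_j^1(\theta).
$$

Let $\varepsilon^\zeta$ be the corresponding error function. By (4) and the Lipschitz bound in Lemma 1, $\varepsilon^\zeta_{\rm opt}-\beta_0$ alternates in sign along the $n$-th grid. Its magnitude there is at least $a\zeta$, for some $a>0$ depending only on $m$.

Define the quadratic polynomials

$$
\phi_j(\theta)=\sqrt{w_j^0}+\frac{\zeta w_j^1(\theta)}{2\sqrt{w_j^0}},
$$

with $\phi_j=0$ if $w_j^0=0$. In that case $w_j^1=0$ as well. Hence $\phi_j^2=w_j(\zeta q_\theta)+O(\zeta^2)$ for every $j$.

For small $\eta>0$, consider the AR process

$$
Y_t=\eta\sum_j\phi_j(\theta)Y_{t-j}+W_t,
$$

with i.i.d. standard Gaussian $W_t$. It is stable for all $\theta\in[-1,1]$. Expanding its moving-average representation gives variance $1+\eta^2\sum_j\phi_j^2+O(\eta^3)$. The covariance at lag $j\ge1$ is $\eta\phi_j+O(\eta^2)$, uniformly in $j$. The covariance matrix of a packet is thus $I+O(\eta)$, and the Gaussian MMSE formula gives

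$$
\begin{aligned}
\varepsilon^{\rm AR}(\delta,l)
&=1+\eta^2\Big(\sum_j\phi_j^2-\sum_{j=\delta}^{\delta+l-1}\phi_j^2\Big)+O(\eta^3)\\
&=1+\eta^2\big(\varepsilon^\zeta(\delta,l)+O(\zeta^2+\eta)\big).
\end{aligned}
$$

The error terms are uniform in $\delta$, $l$ and $\theta$, with constants depending only on $m$.

The optimum (1) commutes with increasing affine changes of $\varepsilon$ and is $1$-Lipschitz in the supremum norm. Choose $\zeta$, and then $\eta$, small enough. Then $\varepsilon^{\rm AR}_{\rm opt}-(1+\eta^2\beta_0)$ also alternates in sign along the $n$-th grid.

It remains to bound the degrees of the inputs. By the Yule–Walker equations and Cramer's rule, the covariances up to lag $M+B$ are rational functions of $\theta$ of degree $O(B)$ with a common denominator. Each MMSE with $\delta\le M$ is a ratio of covariance determinants of order at most $B+1$, so it has degree $O(B^2)$. For small $\eta$, no denominator vanishes on $[-1,1]$.

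The argument of part 1 now applies at the level $1+\eta^2\beta_0$, with $d=O(B^2)$. Since $s\ge B$, it gives $n-1=O(k\log^2s)$. Here $n=\Omega(\sqrt B)$. ∎

## Appendix E: Proof of Theorem 4

Take $n=\lfloor m/2\rfloor-1$ and $\sigma=0$ in Lemma 2, and use the embedding of Appendix B. Let $d\le m$ be the shorter length representing $(n,+)$. The required state is $(d+1,d,0)$.

Let $\theta$ lie on the $(n-1)$-th grid. Then $y_{n-1}=\pm1$ and $y_n=-1$. Hence $\rho(q_\theta)=0$ and $\varepsilon_{\rm opt}=1/2$.

A stationary policy induces a finite Markov chain. By (8), each recurrent class has average error at least $1/2$. Equality requires that every decision in the class has $b=\tau=0$ and attains the corresponding minimum in (8). An optimal policy must therefore have a recurrent class of this kind.

In that class, only the allowed moves of Lemma 2 occur, so the chain repeatedly enters $(n,+)$. When it enters after coin $1$, it uses length $d$, because $\chi_1(d)<\chi_1(d+m)$. If the next coin is $0$, the state at the ACK is $(d+1,d,0)$. This state thus belongs to the class.

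In this state, the policy must select a length representing $(n-1,+)$ if $y_{n-1}=-1$, since then $v_{n-1}^+<v_{n-1}^-$. Likewise, it must select a length representing $(n-1,-)$ if $y_{n-1}=+1$.

Substitute $\varepsilon_{q_\theta}$ into the given system, and replace the input $\varepsilon_{\rm opt}$ by the constant $1/2$. This replacement is correct at every point of the grid. Add the equation $(z_1-d')(z_1-d'-m)=0$, where $d'$ and $d'+m$ represent $(n-1,+)$.

The projection of the solution set onto the $\theta$-axis alternately includes and excludes the grid points. So the solution set has at least $2^{n-2}$ components. Lemma 3 gives $n-2=O(k\log^2s)$, which proves the theorem after decreasing $c_0$ if necessary. ∎
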